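\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\from}{\mathrel{\mbox{:--}}}
\newcommand{\In}{\mathit{in}}
\newcommand{\Out}{\mathit{out}}
\newcommand{\gap}{\rightsquigarrow}
\newcommand{\Fa}{\mathsf{a}}
\newcommand{\Fp}{\mathsf{p}}
\newcommand{\Fq}{\mathsf{q}}
\newcommand{\Fs}{\mathsf{s}}
\newcommand{\Fu}{\mathsf{u}}

\title{A Short Soundness Proof for Transforming\\
Definite Logic Programs into Term Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schneider-Kamp, Giesl, Serebrenik, and Thiemann translate every definite logic
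program into a term rewrite system (TRS). Their main theorem concerns a class of
atomic queries given by an argument filter: if the corresponding terms terminate
under infinitary constructor rewriting, then the queries terminate under the
left-to-right selection rule, even without occur check. We give a short,
self-contained proof of this theorem in its full generality. The idea is to read
a query as the list of \emph{gaps} in an unfinished rewrite sequence. Each
resolution step works on the first gap and lengthens the finished part of the
sequence. So derivations never have to be split into subderivations. In a
separate section we prove that, without occur check, the converse of the theorem
holds too. This was left open in their paper.
\end{abstract}

\noindent\textbf{Keywords:} logic programming, termination analysis, term
rewriting, infinite terms

\section{Introduction}\label{sec:intro}

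One way to prove that a logic program terminates is to translate it into a TRS
and to pass the result to a termination prover for rewriting. The early
translations need assumptions on modes or types (see \cite{Ohl01} for a
comparison). Schneider-Kamp, Giesl, Serebrenik, and Thiemann
\cite{SGST07,SGST09} removed these assumptions. They associate a TRS $\R_\P$
with every definite program $\P$, and they let the variables of its rules range
over possibly infinite constructor terms.

Their method rests on the soundness theorem \cite[Thm.~3.7]{SGST09}. Here, an
argument filter $\pi$ specifies which parts of an atom must be finite and ground.
If $\R_\P$ terminates on the translations of all such atoms, then $\P$
terminates for all such atoms that are rational, using the left-to-right
selection rule. A proof has to bridge two differences between the formalisms:
\begin{itemize}
\item[(I)] Resolution instantiates the query \emph{gradually}, but the start
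term of a rewrite sequence has to be given \emph{in advance}.
\item[(II)] Resolution works on \emph{flat} lists of atoms, but $\R_\P$ works on
\emph{nested} terms, with explicit steps for calling and returning.
\end{itemize}
Section~\ref{sec:original} recalls how the original proof handles (I) and (II).
Section~\ref{sec:related} describes our approach and its sources.

\subsection{The Original Proof}\label{sec:original}

The only earlier proof known to us is the one by Schneider-Kamp et al. It treats
(I) and (II) together and has three parts.

First, a finite derivation from an atom is simulated by rewriting
\cite[Lemma~3.4]{SGST09}. For this, the derivation is cut into subderivations
for the body atoms of its first clause, and its length and its substitution are
split accordingly. A strong induction then establishes two claims, one for
successful derivations and one for unfinished ones. Second, every infinite
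derivation is shown to reach a later query whose first atom is non-terminating
by itself \cite[Lemma~3.5]{SGST09}. Third, these two lemmas are applied in turn
infinitely often, each time to a new derivation. The resulting rewrite sequences
are joined by infinite compositions of substitutions, whose definition needs a
special case for variables that are renamed infinitely often.

\subsection{Instances and Gaps}\label{sec:related}

We treat (I) and (II) independently, and we follow one derivation step by step.
\begin{itemize}
\item[(A)] For (I), we instantiate the whole derivation at the outset. Afterwards,
a step merely replaces an atom by the body of a clause instance. This part does
not mention rewriting.
\item[(B)] For (II), we allow rewrite sequences with gaps. A gap jumps from the
call of an atom to its return. The rules for a clause replace one gap by a
sequence that begins with a real rewrite step and has one gap per body atom.
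This part does not mention unification.
\end{itemize}

Several ingredients are known. The limit in (A) is a simplified, ground version
of the infinite composition in \cite{SGST09}. Limits of infinite derivations are
classical in logic programming \cite{Nai84,Llo87}. Resolution with clause
instances is standard as well; see \cite{GHMLR26} for a recent account that
relates it to big-step semantics. Running through the rules for a clause in order
is the usual way to simulate a conditional rule by its \emph{unraveling}
\cite{Mar96,Ohl01,WT15}. An operational correspondence between resolution and
conditional rewriting for simply moded programs is given in \cite{Raa97}.

Our contribution is to leave the calls in this chain of rules open, so that
successful and unfinished calls need not be distinguished. Progress then follows
as for a leftmost derivation in a grammar in Greibach normal form \cite{Gre65},
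with gaps as nonterminals and rewrite steps as terminals.

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:sound} recalls the
transformation and proves its soundness, without using any result from the
literature. Section~\ref{sec:complete} is an addition on which the soundness
proof does not depend. It proves the converse for logic programming without
occur check, which answers a question from \cite[Sect.~7.2]{SGST09}.
Section~\ref{sec:discussion} compares the two soundness proofs, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries on Logic Programming and Rewriting}\label{sec:prelim}

We work in the setting of \cite{SGST09}. Let $\Sigma$ and $\Delta$ be finite
sets of function and predicate symbols, and let $\V$ be an infinite set of
variables. As in that paper, $\Sigma$ contains a constant, which we call $\Fa$.

\emph{Terms} are finite or infinite trees over $\Sigma$ and $\V$ that respect
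the arities. They form the set $\T^\infty(\Sigma,\V)$. An \emph{atom}
$p(\vec{t}\,)$ applies some $p \in \Delta$ to a tuple of terms. A term or atom is
\emph{ground} if it has no variables, and \emph{rational} if it has only finitely
many distinct subterms. A \emph{substitution} is any map
$\sigma : \V \to \T^\infty(\Sigma,\V)$. We write substitutions on the right, and
$t(\theta\sigma) = (t\theta)\sigma$.

\begin{definition}[Argument Filter]
An \emph{argument filter} $\pi$ selects a set $\pi(f) \subseteq \{1,\ldots,n\}$
for each $n$-ary $f \in \Sigma \cup \Delta$. For an atom $A$, the tree $\pi(A)$
is obtained by deleting, at each occurrence of a symbol $f$, the arguments whose
index is not in $\pi(f)$. We call $A$ \emph{$\pi$-ground} if $\pi(A)$ is finite
and ground.
\end{definition}

If $A$ is $\pi$-ground, then its variables occur only in deleted arguments. Hence
$\pi(A\sigma) = \pi(A)$, and every instance $A\sigma$ is $\pi$-ground too.

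\subsection{Logic Programming}

A (definite) \emph{logic program} $\P$ consists of finitely many \emph{clauses}
$H \from B_1,\ldots,B_k$, where $k \geq 0$ and all atoms are finite. A
\emph{query} is a finite list of atoms, and $\Box$ is the empty list. A
\emph{unifier} of atoms $A$ and $H$ is a substitution $\theta$ with
$A\theta = H\theta$. It is an \emph{mgu} if every unifier has the form
$\theta\mu$. Since unifiers may use infinite terms, there is no occur check.

\begin{definition}[Derivation]\label{def:derivation}
A \emph{derivation} is a sequence $Q_0, Q_1, \ldots$ of rational queries in which
every step has the form
\begin{equation}\label{eq:step}
Q_n = (A_n, R_n), \qquad A_n\theta_n = H_n\theta_n, \qquad
Q_{n+1} = (\vec{B}_n, R_n)\theta_n .
\end{equation}
Here, $A_n$ is the first atom of $Q_n$ and $R_n$ is the rest,
$H_n \from \vec{B}_n$ is a clause of $\P$ renamed with fresh variables, and
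$\theta_n$ is an mgu of $A_n$ and $H_n$. A rational query \emph{terminates} if it
starts no infinite derivation.
\end{definition}

\subsection{Term Rewriting}

A \emph{TRS} is a finite set of rules $\ell \to r$ between finite terms, where
$\ell$ is not a variable. The term $r$ may have variables that do not occur in
$\ell$. The root symbols of left-hand sides are \emph{defined}, and all other
function symbols are \emph{constructors}. A \emph{constructor term} is a possibly
infinite term without defined symbols. A \emph{context} $C$ is a term with one
hole, and $C[t]$ is the result of putting $t$ into the hole.

\begin{definition}[Infinitary Constructor Rewriting]
A \emph{rewrite step} has the form $C[\ell\sigma] \to C[r\sigma]$, where $C$ is a
context, $\ell \to r$ is a rule, and $\sigma$ maps variables to constructor
terms. A term \emph{terminates} if it starts no infinite sequence of rewrite
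steps.
\end{definition}

\section{From Logic Programs to Term Rewrite Systems}\label{sec:sound}

Section~\ref{sec:trans} recalls the TRS $\R_\P$, and Section~\ref{sec:proof}
contains the new proof.

\subsection{The Transformation}\label{sec:trans}

Each $p \in \Delta$ gives rise to two new function symbols $p_\In$ and $p_\Out$
of the same arity. For $A = p(\vec{t}\,)$, we write $A^\In = p_\In(\vec{t}\,)$
and $A^\Out = p_\Out(\vec{t}\,)$.

\begin{definition}[Transformation \cite{SGST09}]\label{def:trans}
For each clause $c = (H \from B_1,\ldots,B_k)$ of $\P$, the TRS $\R_\P$ has $k+1$
rules. If $k = 0$, the rule is $H^\In \to H^\Out$. Otherwise, the rules are
\begin{align*}
H^\In &\to u_{c,1}(B_1^\In, \vec{x}_1),\\
u_{c,i}(B_i^\Out, \vec{x}_i) &\to u_{c,i+1}(B_{i+1}^\In, \vec{x}_{i+1})
  \qquad (1 \leq i < k),\\
u_{c,k}(B_k^\Out, \vec{x}_k) &\to H^\Out,
\end{align*}
where the $u_{c,i}$ are new function symbols and $\vec{x}_i$ lists the variables
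of $H, B_1, \ldots, B_{i-1}$.
\end{definition}

From now on, rewriting always refers to $\R_\P$. All symbols of $\Sigma$ are
constructors of $\R_\P$. So its rules may be applied with any substitution into
$\T^\infty(\Sigma,\V)$.

\begin{example}\label{ex:run}
The program with the clauses $\Fp(X) \from \Fq(X,Y), \Fp(Y)$ and $\Fq(\Fs(Z),Z)$
yields the rules
\begin{align*}
\Fp_\In(X) &\to \Fu_1(\Fq_\In(X,Y),X),\\
\Fu_1(\Fq_\Out(X,Y),X) &\to \Fu_2(\Fp_\In(Y),X,Y),\\
\Fu_2(\Fp_\Out(Y),X,Y) &\to \Fp_\Out(X),\\
\Fq_\In(\Fs(Z),Z) &\to \Fq_\Out(\Fs(Z),Z).
\end{align*}
The query $\Fp(X_0)$ has an infinite derivation, which binds $X_0$ to $\Fs(X_1)$,
then $X_1$ to $\Fs(X_2)$, and so on. But $\Fp_\In(t)$ terminates for every finite
term $t$ over $\Sigma$. To obtain an infinite rewrite sequence, we have to
replace $X_0$ by its eventual value $\omega = \Fs(\Fs(\ldots))$.
\end{example}

\subsection{Soundness of the Transformation}\label{sec:proof}

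The first lemma supplies such eventual values. The substitution $\gamma_n$
anticipates all bindings that are made from step $n$ onwards.

\begin{lemma}[Instantiating in Advance]\label{lem:limit}
For any substitutions $\theta_0, \theta_1, \ldots$ there are substitutions
$\gamma_0, \gamma_1, \ldots$ such that $\gamma_n = \theta_n\gamma_{n+1}$ for all
$n$.
\end{lemma}

\begin{proof}
Let $\delta$ map every variable to the constant $\Fa$. Given $n$ and a term $t$,
consider the terms $t\theta_n \cdots \theta_m\delta$ for $m = n, n+1, \ldots$
Substitutions only replace variables. So as $m$ grows, no position disappears,
and the label of a position changes at most once, from $\Fa$ to another function
symbol. The eventual labels therefore form a term $L_n(t)$.

Define $X\gamma_n = L_n(X)$. Then $L_n(t) = t\gamma_n$ for every $t$, since the
construction keeps the function symbols of $t$ and produces $L_n(X)$ at each
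occurrence of a variable $X$. Now $L_n(X)$ and $L_{n+1}(X\theta_n)$ are defined
by the same sequence of terms, apart from its first member. Hence
$X\gamma_n = L_{n+1}(X\theta_n) = X\theta_n\gamma_{n+1}$.
\end{proof}

Applying the $\gamma_n$ to a derivation will leave only steps of the following
kind.

\begin{definition}[Instance Step]
For an atom $A$ and queries $\vec{B}$ and $R$, we write
$(A, R) \Rightarrow (\vec{B}, R)$ if $A \from \vec{B}$ is an instance of a clause
of $\P$. The atoms need not be rational.
\end{definition}

The second lemma turns instance steps into rewrite steps.

\begin{lemma}[Filling Gaps]\label{lem:gaps}
If $A$ is an atom and
$A = G_0 \Rightarrow G_1 \Rightarrow G_2 \Rightarrow \cdots$ is an infinite
sequence, then $A^\In$ does not terminate.
\end{lemma}

\begin{proof}
A \emph{gap labelled $B$} is a formal step $C[B^\In] \gap C[B^\Out]$, where $B$
is an atom and $C$ is a context. A \emph{path} is a finite sequence of
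consecutive rewrite steps and gaps.

Let $c = (H \from B_1,\ldots,B_k)$ be a clause, and consider a gap labelled
$H\sigma$ with context $C$. Put $C_i = C[u_{c,i}([\cdot], \vec{x}_i\sigma)]$.
The rules for $c$, all instantiated by $\sigma$, give the path
\begin{equation}\label{eq:fill}
\begin{aligned}
C[(H\sigma)^\In]
 &\to C_1[(B_1\sigma)^\In] \gap C_1[(B_1\sigma)^\Out] \to \cdots\\
 &\to C_k[(B_k\sigma)^\In] \gap C_k[(B_k\sigma)^\Out] \to C[(H\sigma)^\Out].
\end{aligned}
\end{equation}
For $k = 0$, this is a single rewrite step. The path (\ref{eq:fill}) has the same
end points as the gap, it begins with a rewrite step, and its gaps are labelled
$B_1\sigma, \ldots, B_k\sigma$.

We construct paths $W_n$ starting in $A^\In$ whose list of gap labels is $G_n$.
Let $W_0$ be the gap $A^\In \gap A^\Out$. To obtain $W_{n+1}$, replace the first
gap of $W_n$ by the path (\ref{eq:fill}) for the clause instance used in
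$G_n \Rightarrow G_{n+1}$. This changes the list of labels from $G_n$ to
$G_{n+1}$.

The part of $W_n$ before its first gap is a rewrite sequence from $A^\In$. Each
replacement keeps this part and extends it by at least one step. The union of
these parts is an infinite rewrite sequence from $A^\In$.
\end{proof}

\begin{example}
In Example~\ref{ex:run} we have
$\Fp(\omega) \Rightarrow (\Fq(\omega,\omega), \Fp(\omega)) \Rightarrow
\Fp(\omega) \Rightarrow \cdots$, because $\omega = \Fs(\omega)$. The path $W_1$
is
\begin{align*}
\Fp_\In(\omega)
 &\to \Fu_1(\Fq_\In(\omega,\omega),\omega)
  \gap \Fu_1(\Fq_\Out(\omega,\omega),\omega)\\
 &\to \Fu_2(\Fp_\In(\omega),\omega,\omega)
  \gap \Fu_2(\Fp_\Out(\omega),\omega,\omega) \to \Fp_\Out(\omega).
\end{align*}
In $W_2$, the first gap has become a rewrite step. In $W_3$, the remaining gap is
replaced by a copy of $W_1$ in the context $\Fu_2([\cdot],\omega,\omega)$.
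\end{example}

We can now prove \cite[Thm.~3.7]{SGST09}. That paper sets $\pi(p_\In) = \pi(p)$
and applies the filter to $A^\In$ instead of $A$, which gives the same set $S$.

\begin{theorem}[Soundness]\label{thm:sound}
Let $\P$ be a definite logic program, let $\pi$ be an argument filter, and let
\[ S = \{ A^\In \mid A \text{ is a possibly infinite $\pi$-ground atom over }
(\Sigma,\Delta) \}. \]
If every term in $S$ terminates for $\R_\P$ under infinitary constructor
rewriting, then every rational $\pi$-ground atom terminates as a query for $\P$.
\end{theorem}

\begin{proof}
Suppose that a rational $\pi$-ground atom $Q_0$ starts an infinite derivation,
with steps as in (\ref{eq:step}). Choose $\gamma_n = \theta_n\gamma_{n+1}$ by
Lemma~\ref{lem:limit}. Then for all $n$,
\[ Q_n\gamma_n
 \;=\; (H_n, R_n)\theta_n\gamma_{n+1}
 \;\Rightarrow\; (\vec{B}_n, R_n)\theta_n\gamma_{n+1}
 \;=\; Q_{n+1}\gamma_{n+1}. \]
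By Lemma~\ref{lem:gaps}, $(Q_0\gamma_0)^\In$ does not terminate. But $Q_0\gamma_0$
is an instance of a $\pi$-ground atom, so $(Q_0\gamma_0)^\In \in S$. This
contradicts the assumption.
\end{proof}

\section{Completeness of the Transformation}\label{sec:complete}

Other transformations are known to be complete for restricted classes of
programs, such as simply moded ones \cite{Ohl01}. We show that the transformation
of Definition~\ref{def:trans} is complete for all definite programs, if there is
no occur check. The main step is the converse of Lemma~\ref{lem:gaps}.

\begin{lemma}[Recovering Instance Steps]\label{lem:back}
Let $A$ be an atom over $(\Sigma,\Delta)$. If $A^\In$ does not terminate, then
$A$ starts an infinite $\Rightarrow$-sequence.
\end{lemma}

\begin{proof}
Rules may be instantiated with constructors outside $\Sigma$, such as $p_\Out$.
So within this proof, we allow arbitrary constructor terms in atoms and clause
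instances. This suffices, since afterwards we can replace by $\Fa$ every
outermost argument subterm whose root is a function symbol outside $\Sigma$. As
such symbols do not occur in $\P$, this maps clause instances to clause
instances. It also leaves the original atom unchanged.

Consider any atom $A$ and any non-empty, finite or infinite rewrite sequence from
$A^\In$. Constructor terms are irreducible, so the first step is at the root and
uses the first rule for some clause $c = (H \from B_1,\ldots,B_k)$. Each
$u_{c,i}$ has just one rule, and the last rule for $c$ produces a constructor
term. Hence the root steps use the first $j$ rules for $c$ in order, for some
$1 \leq j \leq k+1$. Let $\sigma_1,\ldots,\sigma_j$ be their substitutions. All
other steps take place in the first argument of a root symbol $u_{c,i}$. Thus for
$1 \leq i < j$,
\begin{equation}\label{eq:between}
\vec{x}_i\sigma_i = \vec{x}_i\sigma_{i+1}
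\qquad\text{and}\qquad
(B_i\sigma_i)^\In \to^* (B_i\sigma_{i+1})^\Out .
\end{equation}
The first part of (\ref{eq:between}) gives $A = H\sigma_1 = \cdots = H\sigma_j$.
In particular, $A^\In \to^* B^\Out$ is possible only for $B = A$.

Since $A$ was arbitrary, this observation applies to the second part of
(\ref{eq:between}) and gives $B_i\sigma_i = B_i\sigma_{i+1}$. So $\sigma_i$ and
$\sigma_{i+1}$ agree on all variables of $H, B_1, \ldots, B_i$. For
$\sigma = \sigma_j$, it follows that
\begin{equation}\label{eq:shape}
A \Rightarrow (B_1,\ldots,B_k)\sigma
\qquad\text{and}\qquad
(B_i\sigma)^\In \to^* (B_i\sigma)^\Out \quad (1 \leq i < j),
\end{equation}
where the rewrite sequences on the right are those between consecutive root
steps.

Next, $A^\In \to^* A^\Out$ implies $A \Rightarrow^* \Box$, by induction on the
length of the rewrite sequence. Indeed, here $j = k+1$, and the rewrite sequences
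in (\ref{eq:shape}) are shorter. So $B_i\sigma \Rightarrow^* \Box$ for all $i$.
Instance steps remain valid when atoms are appended on the right, and therefore
$A \Rightarrow (B_1,\ldots,B_k)\sigma \Rightarrow^* \Box$.

Finally, let the rewrite sequence from $A^\In$ be infinite. Then $j \leq k$, and
the steps after the last root step show that $(B_j\sigma)^\In$ does not
terminate. By (\ref{eq:shape}) and the previous paragraph,
$A \Rightarrow^+ (B_j,\ldots,B_k)\sigma$. We repeat the argument with $B_j\sigma$
in place of $A$, carrying the remaining atoms along. This produces an infinite
$\Rightarrow$-sequence.
\end{proof}

What remains is the usual lifting argument, cf.\ \cite{Llo87}. It needs one
standard fact \cite{Hue76,Cou83}: two rational atoms that have a unifier also
have an mgu that maps all variables to rational terms.

\begin{theorem}[Completeness]\label{thm:complete}
Let $\P$, $\pi$, and $S$ be as in Theorem~\ref{thm:sound}. For derivations
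without occur check (Definition~\ref{def:derivation}), the following are
equivalent:
\begin{itemize}
\item[(a)] Every term in $S$ terminates for $\R_\P$.
\item[(b)] Every rational $\pi$-ground atom terminates for $\P$.
\item[(c)] Every finite $\pi$-ground atom terminates for $\P$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sound}, (a) implies (b), and (c) is a special case of (b).
Suppose that (a) fails for $A^\In \in S$. Lemma~\ref{lem:back} gives an infinite
sequence $A = G_0 \Rightarrow G_1 \Rightarrow \cdots$. Obtain $Q_0$ from $A$ by
replacing the outermost arguments deleted by $\pi$ with pairwise distinct
variables. Then $\pi(Q_0) = \pi(A)$, so $Q_0$ is finite and $\pi$-ground.
Moreover, $G_0$ is an instance of $Q_0$.

Assume that we have derived a rational query $Q_n$ with $Q_n\sigma = G_n$. Take a
copy $H \from \vec{B}$, with fresh variables, of the clause used in
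$G_n \Rightarrow G_{n+1}$. Redefine $\sigma$ on these variables so that
$(H \from \vec{B})\sigma$ is the instance used in that step. Then $\sigma$
unifies $H$ with the first atom of $Q_n$. So these atoms have a rational mgu
$\theta$, and $\sigma = \theta\mu$ for some $\mu$. The derivation step with
$\theta$ gives a rational query $Q_{n+1}$ with $Q_{n+1}\mu = G_{n+1}$. Hence
$Q_0$ starts an infinite derivation, and (c) fails.
\end{proof}

\section{Comparison and Discussion}\label{sec:discussion}

\subsection{Comparison of the Soundness Proofs}

The new soundness proof consists of Lemma~\ref{lem:limit}, Lemma~\ref{lem:gaps},
and the one-line calculation in Theorem~\ref{thm:sound}. It differs from the
proof outlined in Section~\ref{sec:original} in three ways.
\begin{itemize}
\item The strong induction of \cite[Lemma~3.4]{SGST09} gives way to a single
operation, the replacement of the first gap. There are no subderivations, no
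sums of their lengths, no factorization of the computed substitution, and no case
distinction between successful and unfinished derivations.
\item Nothing corresponds to \cite[Lemma~3.5]{SGST09} or to the repeated choice
of new derivations. We never ask which calls return or which atom causes the
non-termination. If a call does not return, then the steps planned after it
simply never enter the finished part of the path.
\item The limit is taken on ground terms. So chains of variable renamings need
not be traced, and no special variable is needed for infinite chains.
\end{itemize}
Moreover, the proof uses only the equations (\ref{eq:step}). It does not need
that the unifiers are most general, that the clauses are renamed apart, or that
the queries are rational. In particular, it applies unchanged to derivations with
occur check.

\subsection{Limitations}

We have simplified the limit construction, but we have not removed it.
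Example~\ref{ex:run} shows that an infinite start term can be necessary even if
all terms in the derivation are finite.

Completeness depends on the absence of the occur check. Consider the clauses
$\Fp(X) \from \mathsf{equal}(X,\Fs(X)), \Fp(X)$ and $\mathsf{equal}(X,X)$ from
\cite[Ex.~2.3]{SGST09}, with $\pi(\Fp) = \varnothing$. With occur check, all
finite atomic queries terminate, although $\Fp_\In(\omega) \in S$ does not.

Finally, Theorem~\ref{thm:complete} is only about the transformation. The
dependency pair criterion that \cite{SGST09} applies to $\R_\P$ remains
incomplete, as shown in Section~7.2 of that paper.

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the soundness theorem of Schneider-Kamp et al.\ for all
definite programs and all argument filters. Once an infinite derivation has been
instantiated in advance, its queries list the gaps of a rewrite sequence whose
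finished part grows in every step. The statement of the theorem is unchanged, so
the new proof can replace the old one wherever the theorem is used. Instance
steps also lead to the converse: without occur check, the transformation
characterizes left-to-right termination of the $\pi$-ground atomic queries.

\end{document}
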